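\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{xspace}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\fmax}{f_{\max}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\finf}{f_{\inf,i}}
\newcommand{\fr}{f_{\mathrm{rel}}}
\newcommand{\Eopt}{E_{\mathrm{opt}}}
\newcommand{\chain}{\textsc{Tri-Crit-Chain}\xspace}
\newcommand{\indep}{\textsc{Tri-Crit-Indep}\xspace}
\newcommand{\allot}{\textsc{Allot}}

\title{Short proofs for energy, reliability and makespan approximation
  on chains and independent tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We revisit a scheduling problem of Aupy and Benoit. Tasks run on $p$
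  identical processors with continuously adjustable speeds, and each
  task is executed once or twice so as to reach a reliability
  threshold. The energy is to be minimized under a deadline. Aupy and
  Benoit gave a fully polynomial time approximation scheme for linear
  chains. For independent tasks, they gave an algorithm that loses a
  factor $1+1/\beta^2$ on the energy and a factor~$\beta$ on the
  deadline, for $\beta\geq 2-\Theta(1/p)$.

  We give short, self-contained proofs of both theorems, based on a
  single knapsack recurrence. The second theorem comes out stronger.
  When the slowest reliable speeds of the tasks are given, as in the
  original work, the same relaxation of the deadline suffices to
  schedule every feasible instance with no loss on the energy.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Slowing a processor down saves energy, but it makes transient failures
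more frequent~\cite{ZMM}. A task that must be reliable can thus be
handled in two ways: one fast execution, or two slower ones. The
second way may be cheaper, but it takes more processor time. Under a
deadline, tasks compete for this time, and a scheduler has to choose
together the number of executions, their speeds, and their processors.

Aupy and Benoit~\cite{AB} proved two approximation theorems for this
problem, one for linear chains and one for independent tasks. The
purpose of this paper is to derive both from one elementary argument.

\paragraph{Related work.}
The model goes back to Zhu and Aydin~\cite{ZA} and to Aupy, Benoit and
Robert~\cite{ABR}; the latter show that the problem is NP-hard on one
processor. For chains, Theorem~2 of~\cite{AB} gives a fully polynomial
time approximation scheme (FPTAS). Its proof describes the speeds of an
optimal solution, solves a cubic equation for the ideal total weight of
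the duplicated tasks, and approaches this weight from both sides with a
subset-sum scheme. The lower limits on the speeds of duplicated tasks
are set aside in that proof.

For independent tasks, \cite{AB} shows that no constant ratio is
achievable within the deadline unless P=NP. Theorem~3 of~\cite{AB}
therefore relaxes the deadline by a factor~$\beta$, and it obtains the
ratio $1+1/\beta^2$ on the energy for every $\beta\geq\beta_p$, where
\begin{equation}
\label{eq.beta}
  \beta_p=\max\left(2-\frac{3}{2p+1},\;2-\frac{p+2}{4p+2}\right)
  =2-\Theta(1/p).
\end{equation}
The algorithm isolates the big tasks, separates two regimes of load,
calls a modified version of the FPTAS, and repairs the executions that
turn out to be too long. An appendix refines the energy ratio to
$1+\Theta(1/p)$ for $p\geq 24$. We know of no other proof of these
results.

Our tools are classical. Rounding followed by dynamic programming is
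the method of Ibarra and Kim~\cite{IK}, and our recurrence is the usual
one for the multiple-choice knapsack problem~\cite{KPP}. Approximation
schemes and dynamic programs for choosing speeds on one processor
appear in~\cite{CKS,ZX}. Fixing the durations first, with control only
on their sum and their maximum, and placing the tasks afterwards, is
the approach of Turek, Wolf and Yu~\cite{TWY} for parallelizable
tasks. Similar two-phase algorithms, with a convex program as first
phase, are used for speed scaling without reliability in~\cite{FM,SFMT}.
Our placement step is Graham's longest-processing-time
rule~\cite{Graham}, with the bound of Braun and Schmidt~\cite{BS}.
Finally, guarantees of the form ``optimal cost, at most twice the
deadline'' are familiar from Shmoys and Tardos~\cite{ST}. We prove
everything that we use.

\paragraph{Main contributions.}
We work in the model of~\cite{AB}, recalled in Section~\ref{sec.fw}.
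The simplification comes from two choices, made in
Section~\ref{sec.speeds}. First, we discretize the \emph{time} given to
each task. Once this time is known, the best way to run the task is one
of two explicit candidates, so we need no description of the optimal
solutions. Second, we forbid from the start any execution longer than
the deadline, so there are no big tasks to isolate and nothing to
repair.

The resulting speeds use at most the optimal energy, and slightly too
much time. For chains, we remove the excess by speeding up, which gives
an FPTAS that respects all limits on the speeds
(Section~\ref{sec.lin}). For independent tasks, the excess fits in the
relaxed deadline, which gives the ratios $1$ on the energy and
$\beta_p$ on the deadline (Section~\ref{sec.indep}). This implies both
Theorem~3 of~\cite{AB} and its refinement. The ratio~$1$ assumes that
the slowest reliable speeds are known exactly; estimates are enough for
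the ratios of~\cite{AB}.

\section{Framework}
\label{sec.fw}

There are $n$ tasks $T_1,\dots,T_n$, of weights $w_i>0$, and $p$
identical processors. A schedule executes each task once or twice.
Every execution has its own processor, starting time, and constant
speed in $[\fmin,\fmax]$, and it is not interrupted. A processor runs
one execution at a time. The two executions of a task may share a
processor (\emph{re-execution}) or not (\emph{replication}).

\subsection{Makespan}

An execution of $T_i$ at speed~$f$ lasts $w_i/f$. Second executions are
always counted, whether or not the first one succeeds. If $T_i$
precedes~$T_j$, all executions of~$T_i$ must end before any execution
of~$T_j$ begins. The schedule starts at time~$0$, and its makespan is
the time at which its last execution ends.

\subsection{Reliability}

As in~\cite{AB}, the failure probability of one execution of~$T_i$ at
speed~$f$ is taken to be
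\[
  q_i(f)=\lambda_0\,w_i\,\frac{e^{-df}}{f},
\]
for constants $\lambda_0>0$ and $d\geq0$. This function decreases from
$+\infty$ to~$0$ on $(0,+\infty)$. Given a positive reference speed
$\fr\in[\fmin,\fmax]$, task~$T_i$ may fail with probability at most
$q_i(\fr)$. For a single execution at speed~$f$, this means
$f\geq\fr$. For two executions at speeds $f_1$ and~$f_2$, it means
$q_i(f_1)\,q_i(f_2)\leq q_i(\fr)$. When $f_1=f_2=f$, the latter
condition becomes $f\geq\finf$, where $\finf$ is defined by
$q_i(\finf)^2=q_i(\fr)$.

\subsection{Energy}

An execution of $T_i$ at speed~$f$ consumes $w_if^2$. The energy of a
schedule is the sum over all its executions.

\subsection{Optimization problem}

A schedule is \emph{feasible} if it meets the reliability constraints
and its makespan is at most a given deadline $D>0$. We write $\Eopt$
for the least energy of a feasible schedule. In \chain, the precedence
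constraints are $T_1\to T_2\to\dots\to T_n$; in \indep, there are none.
An \emph{$(\alpha,\beta)$-approximation algorithm} returns, whenever a
feasible schedule exists, a schedule that meets the reliability
constraints, with energy at most $\alpha\Eopt$ and makespan at
most~$\beta D$.

Following~\cite{AB}, we treat the speeds $\finf$ as known; a remark in
Section~\ref{sec.indep} deals with estimates. Running times count
arithmetic operations and comparisons. On rational data, all numbers
computed below have polynomial size.

\section{Choosing the speeds}
\label{sec.speeds}

This section applies to both problems. We drop the placement of the
executions in Section~\ref{sec.char}, keeping only a budget on their
total time, and we share this budget among the tasks in
Section~\ref{sec.dp}.

\subsection{Characterization}
\label{sec.char}

A \emph{mode} of~$T_i$ is a pair $(k,f)$ with $k\in\{1,2\}$ and
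$\ell_{i,k}\leq f\leq\fmax$, where
\[
  \ell_{i,1}=\max\left(\fr,\frac{w_i}{D}\right),\qquad
  \ell_{i,2}=\max\left(\fmin,\finf,\frac{w_i}{D}\right).
\]
It stands for $k$ executions at speed~$f$. These meet the reliability
constraint, and each lasts at most~$D$. The \emph{energy} of the mode
is $kw_if^2$ and its \emph{length} is $\sigma_kw_i/f$. Here
$\sigma_1=1$, while $\sigma_2$ and the time \emph{budget}~$B$ depend on
the problem:
\begin{center}
\begin{tabular}{lcc}
  & $\sigma_2$ & $B$\\\hline
  \chain with $p\geq2$ & $1$ & $D$\\
  \chain with $p=1$, and \indep & $2$ & $pD$
\end{tabular}
\end{center}
A \emph{plan} is a choice of one mode for each task. Its energy and its
length are the sums of those of its modes.

\begin{lemma}
\label{lem.plan}
For every feasible schedule, there is a plan of length at most~$B$
whose energy is at most that of the schedule.
\end{lemma}

Equalizing the two speeds of a task is an idea of~\cite[Lemma~2]{ABR}.
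With the arithmetic mean, all the constraints can be checked at once.

\begin{proof}
Every execution of~$T_i$ has speed at least $w_i/D$. If $T_i$ is
executed once, at speed~$f$, take the mode $(1,f)$. If it is executed
at speeds $f_1$ and~$f_2$, take $(2,f)$ with $f=(f_1+f_2)/2$. From
$f_1f_2\leq f^2\leq(f_1^2+f_2^2)/2$, we get
\[
  q_i(f)^2\leq q_i(f_1)\,q_i(f_2),\qquad
  2w_if^2\leq w_if_1^2+w_if_2^2,\qquad
  \frac{2w_i}{f}\leq\frac{w_i}{f_1}+\frac{w_i}{f_2}.
\]
The first inequality gives $f\geq\finf$; since $f$ lies between $f_1$
and~$f_2$, the pair $(2,f)$ is a mode. The second shows that the energy
does not increase.

If $\sigma_2=2$, the third inequality bounds the length of the plan by
the total busy time of the processors, which is at most $pD$. If
$\sigma_2=1$, it bounds the length of each mode by the duration of the
longest execution of its task. In a chain, these $n$ executions do not
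overlap in time, so their durations add up to at most~$D$.
\end{proof}

Every mode of~$T_i$ has length at least $\tau_i=w_i/\fmax$. We call
\[
  \Delta=B-\sum_{i=1}^n\tau_i
\]
the \emph{slack}. If a feasible schedule exists, then $\tau_i\leq D$
for all~$i$, and $\Delta\geq0$ by Lemma~\ref{lem.plan}. We assume these
conditions from now on. In particular, $(1,\fmax)$ is a mode of~$T_i$,
of length~$\tau_i$.

\subsection{Sharing the slack}
\label{sec.dp}

For $0<\delta\leq1$, the procedure $\allot(\delta)$ cuts the slack into
$N=\lceil n/\delta\rceil$ units of size $u=\Delta/N$, adds $n$ extra
units, and distributes them optimally.

\begin{enumerate}
\item For each task $T_i$ and each integer $0\leq j\leq N+n$, find a
  mode of least energy among those of length at most $\tau_i+ju$, and
  let $e_i(j)$ be its energy. Such a mode exists, since $(1,\fmax)$
  qualifies. As energy increases with speed, it is enough to compare
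  the two pairs
  \[
    \left(k,\;\max\left(\ell_{i,k},\frac{\sigma_kw_i}{\tau_i+ju}\right)\right),
    \qquad k=1,2,
  \]
  after discarding any whose speed exceeds~$\fmax$.
\item Find integers $j_1,\dots,j_n\geq0$ of sum at most $N+n$ that
  minimize $\sum_ie_i(j_i)$. To do so, compute for $0\leq J\leq N+n$
  \[
    F_0(J)=0,\qquad
    F_i(J)=\min_{0\leq j\leq J}\bigl(F_{i-1}(J-j)+e_i(j)\bigr),
  \]
  and trace back from $F_n(N+n)$. Return the corresponding modes.
\end{enumerate}

\begin{proposition}
\label{prop.allot}
On a feasible instance, $\allot(\delta)$ returns in time
$O(n^3/\delta^2)$ a plan of length at most $B+\delta\Delta$ and energy
at most~$\Eopt$.
\end{proposition}

\begin{proof}
The table has $O(nN)$ entries, each computed in time $O(N)$. The length
of the returned plan is at most
$\sum_i\tau_i+(N+n)u=B+n\Delta/N\leq B+\delta\Delta$.

For the energy, apply Lemma~\ref{lem.plan} to an optimal schedule. The
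modes obtained have lengths $\tau_i+x_i$, with $x_i\geq0$ and
$\sum_ix_i\leq\Delta$. Let $j_i=\lceil x_i/u\rceil$, or $j_i=0$ if
$\Delta=0$. Then $\sum_ij_i\leq N+n$. Moreover $x_i\leq j_iu$, so
$e_i(j_i)$ is at most the energy of the mode of~$T_i$. Hence
$F_n(N+n)\leq\sum_ie_i(j_i)\leq\Eopt$.
\end{proof}

\section{Linear chains}
\label{sec.lin}

For \chain the deadline is strict, so the excess $\delta\Delta$ must be
given back. The next lemma does this at a small cost in energy, without
exceeding the speed~$\fmax$.

\begin{lemma}[Speeding up]
\label{lem.speed}
Let $(k,f)$ be a mode of~$T_i$ of length $\tau_i+x$, and let
$\delta>0$. Replace it by $(k,(1+\delta)f)$ if $(1+\delta)f\leq\fmax$,
and by $(1,\fmax)$ otherwise. The result is a mode of length at most
$\tau_i+x/(1+\delta)$, and the energy is multiplied by at most
$(1+\delta)^2$.
\end{lemma}

\begin{proof}
In the first case, the length is divided by $1+\delta$ and the energy
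is multiplied by $(1+\delta)^2$. In the second case, the length
is~$\tau_i$ and the energy is $w_i\fmax^2\leq(1+\delta)^2kw_if^2$.
\end{proof}

\begin{theorem}
\label{thm.chain}
For $0<\varepsilon\leq1$, \chain has a
$(1+\varepsilon,1)$-approximation algorithm running in time
$O(n^3/\varepsilon^2)$. In particular, it has an FPTAS.
\end{theorem}

\begin{proof}
Run $\allot(\delta)$ with $\delta=\varepsilon/3$. By
Proposition~\ref{prop.allot}, the modes have lengths $\tau_i+x_i$ with
$\sum_ix_i\leq(1+\delta)\Delta$. Apply Lemma~\ref{lem.speed} to each of
them. The new plan has length at most $\sum_i\tau_i+\Delta=B=D$, and
energy at most $(1+\delta)^2\Eopt\leq(1+\varepsilon)\Eopt$.

Now run the tasks in the order of the chain. The two executions of a
duplicated task are run one after the other if $p=1$, and side by side
if $p\geq2$. Each task takes exactly the length of its mode, so the
makespan is at most~$D$.
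\end{proof}

\section{Independent tasks}
\label{sec.indep}

For \indep, we keep the speeds chosen in Section~\ref{sec.speeds}, and
it only remains to place the executions.

\paragraph{The algorithm.}
Run $\allot(\delta)$, and regard each execution of the plan as a
separate job. Place these jobs with the longest-processing-time rule
(LPT, called \textsc{Decreasing-First-Fit} in~\cite{AB}): take them
from longest to shortest, and append each to a processor that currently
finishes first.

\begin{theorem}
\label{thm.indep}
For $0<\delta\leq1$, this is a
$\bigl(1,(1+\delta)\frac{2p}{p+1}\bigr)$-approximation algorithm for
\indep, running in time $O(n^3/\delta^2)$.
\end{theorem}

The proof needs one fact about LPT. It is a form of the bound of Braun
and Schmidt~\cite{BS}, and it has a direct proof.

\begin{lemma}
\label{lem.lpt}
If the jobs have durations at most~$D$ and total duration~$W$, then the
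makespan of LPT is at most $\max\bigl(D,\frac{2W}{p+1}\bigr)$.
\end{lemma}

\begin{proof}
Consider a job that ends last, with starting time~$s$ and
duration~$t$. If $s=0$, the makespan is $t\leq D$. Otherwise, it
follows on its processor a job that is at least as long, so $s\geq t$.
When it was placed, all processors were busy up to time~$s$, so
$W\geq ps+t$. Therefore
\[
  2W\geq2(ps+t)=(p+1)(s+t)+(p-1)(s-t)\geq(p+1)(s+t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.indep}]
By the definition of a mode, the reliability constraints are met and
every job lasts at most~$D$. By Proposition~\ref{prop.allot}, the
energy is at most~$\Eopt$, and the total duration of the jobs is at
most $B+\delta\Delta\leq(1+\delta)pD$. Since $\frac{2p}{p+1}\geq1$,
Lemma~\ref{lem.lpt} gives the bound on the makespan. There are at most
$2n$ jobs, so the running time is dominated by that of
$\allot(\delta)$.
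\end{proof}

\begin{corollary}
\label{cor.indep}
With $\beta_p$ as in~\eqref{eq.beta}, \indep has a
$(1,\beta_p)$-approximation algorithm running in time $O(n^5)$. This
one algorithm is a $\bigl(1+\frac1{\beta^2},\beta\bigr)$-approximation
for every $\beta\geq\beta_p$.
\end{corollary}

\begin{proof}
No schedule uses more than $2n$ processors, and $\beta_p$ increases
with~$p$, so we may assume $p\leq2n$. Take $\delta=\frac1{10p}$ in
Theorem~\ref{thm.indep}. The factor on the deadline becomes
$2-\frac{9}{5(p+1)}$. For $p\geq2$, this is at most
$2-\frac{3}{2p+1}\leq\beta_p$, because $9(2p+1)\geq15(p+1)$. For $p=1$,
it is $\frac{11}{10}<\frac32=\beta_1$.
\end{proof}

\begin{remark}
The speeds $\finf$ solve transcendental equations, and one may prefer
to estimate them, say by bisection. Suppose that each $\ell_{i,2}$ is
replaced by a number in $[\ell_{i,2},(1+\eta)\ell_{i,2}]$, where
$0<\eta\leq1$. This only removes modes, so the schedules returned
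remain reliable. Lemma~\ref{lem.speed}, applied with parameter~$\eta$
to the plan of Lemma~\ref{lem.plan}, gives a plan that respects the new
limits and is no longer. All our bounds therefore hold with an
additional factor $(1+\eta)^2\leq1+3\eta$ on the energy. Taking $\eta$
of order~$\varepsilon$ preserves the FPTAS. Taking $\eta=1/(3\beta^2)$,
or $\eta$ of order $1/p$, preserves the two ratios of~\cite{AB} for
independent tasks.
\end{remark}

\section{Conclusion}
\label{sec.conclusion}

The two approximation theorems of Aupy and Benoit reduce to one problem
of sharing a time budget among tasks, which a knapsack recurrence
solves with a small excess of time. For a chain, this excess is paid
for in energy. For independent tasks, it is covered by the relaxation
of the deadline, and no energy is lost.

The argument relies on having a single budget. It does not cover
general task graphs, in which every path imposes its own constraint on
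the durations.

\begin{thebibliography}{99}

\bibitem{AB}
G.~Aupy and A.~Benoit.
Approximation algorithms for energy, reliability and makespan
optimization problems. arXiv:1210.4673, 2012.

\bibitem{ABR}
G.~Aupy, A.~Benoit, and Y.~Robert.
Energy-aware scheduling under reliability and makespan constraints.
arXiv:1111.5528, 2011.

\bibitem{BS}
O.~Braun and G.~Schmidt.
Parallel processor scheduling with limited number of preemptions.
\emph{SIAM Journal on Computing}, 32(3):671--680, 2003.

\bibitem{CKS}
J.-J. Chen, T.-W. Kuo, and C.-S. Shih.
$(1+\varepsilon)$ approximation clock rate assignment for periodic
real-time tasks on a voltage-scaling processor.
In \emph{Proc. EMSOFT}, 2005.

\bibitem{FM}
D.~Felber and A.~Meyerson.
Scheduling under precedence, communication, and energy constraints.
arXiv:1105.5177, 2011.

\bibitem{Graham}
R.~L. Graham.
Bounds on multiprocessing timing anomalies.
\emph{SIAM Journal on Applied Mathematics}, 17(2):416--429, 1969.

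\bibitem{IK}
O.~H. Ibarra and C.~E. Kim.
Fast approximation algorithms for the knapsack and sum of subset
problems. \emph{Journal of the ACM}, 22(4):463--468, 1975.

\bibitem{KPP}
H.~Kellerer, U.~Pferschy, and D.~Pisinger.
\emph{Knapsack Problems}. Springer, 2004.

\bibitem{ST}
D.~B. Shmoys and \'E.~Tardos.
An approximation algorithm for the generalized assignment problem.
\emph{Mathematical Programming}, 62:461--474, 1993.

\bibitem{SFMT}
B.~Simon, J.~Falk, N.~Megow, and J.~Teich.
Energy minimization in DAG scheduling on MPSoCs at run-time: theory and
practice. arXiv:1912.09170, 2019.

\bibitem{TWY}
J.~Turek, J.~L. Wolf, and P.~S. Yu.
Approximate algorithms for scheduling parallelizable tasks.
In \emph{Proc. SPAA}, 1992.

\bibitem{ZX}
X.~Zhong and C.-Z. Xu.
System-wide energy minimization for real-time tasks: lower bound and
approximation. In \emph{Proc. ICCAD}, 2006.

\bibitem{ZA}
D.~Zhu and H.~Aydin.
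Energy management for real-time embedded systems with reliability
requirements. In \emph{Proc. ICCAD}, 2006.

\bibitem{ZMM}
D.~Zhu, R.~Melhem, and D.~Moss\'e.
The effects of energy management on reliability in real-time embedded
systems. In \emph{Proc. ICCAD}, 2004.

\end{thebibliography}

\end{document}
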